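\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Power and Limits of Randomization for Coalitions on the Fly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Saha, Sun and Yokoo studied greedy players who arrive one at a time and form coalitions in a monotone game with values between $\mathsf{min}$ and $\mathsf{max}$. With $n$ players and $R=\mathsf{max}/\mathsf{min}$, no deterministic non-anticipative distribution policy guarantees more than a fraction $3/\rho$ of the optimal welfare, where $\rho=\min\{n,R\}$. We determine how far randomization moves this barrier when the designer knows the bounds $n$ and $R$ and the instance is fixed before the policy is drawn. The best expected competitive ratio is
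\[
\frac1\rho\left(\frac{\ln n-\ln\ln n}{1+\ln(n/\rho)}+O(1)\right),
\]
uniformly in $n\ge3$ and $R\ge1$. For $R\ge n$, this is achieved by mixing the grand coalition with the Chinese restaurant process. For larger populations the ratio follows a staircase. For each fixed integer $k\ge4$, it is $(k-o(1))/R$ when $R\to\infty$ and $R^{(k-1)/(k-2)}\le n=o(R^{(k-2)/(k-3)})$. It is exactly $3/R$ when $R\ge6$ and $n\ge3\lceil R^2/4\rceil$. Our policies redistribute value and are not individually rational; both features are necessary to beat $3/R$. The impossibility results hold even for a planner who assigns players directly.
\end{abstract}

\section{Introduction}
When the participants of a project arrive over time, the rule for sharing value determines which groups they form. \citet{zhang2025} model this by a monotone cooperative game whose values lie between known bounds $\mathsf{min}$ and $\mathsf{max}$. Each newcomer takes the best payoff currently offered to her, either in an existing coalition or on her own. Write $R=\mathsf{max}/\mathsf{min}$. For $R\ge3$, they give an irrevocable policy with competitive ratio $\min\{1/2,3/R\}$ and show that irrevocable policies cannot exceed $3/R$. They also show that redistribution adds little. A non-anticipative policy for $n$ players has ratio at most $3/n$ if $n\le R-1$, and at most $3/R$ otherwise.

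These results concern deterministic policies, and ratios in expectation are left there for future work. The deterministic barrier comes from a dilemma. A policy that separates players may break up the only valuable group, while a policy that keeps everyone together may merge many valuable groups into one. A randomized policy can hedge. However, a coin flip between the grand coalition and singletons only guarantees a ratio of order $\max\{1/n,1/R\}$. This leads to our question: \emph{How much welfare can a randomized policy guarantee, and for which population sizes does randomization help?}

\medskip
\noindent\textbf{Contributions.} We answer this question against an oblivious adversary, for a designer who knows $R$ and an upper bound $n$ on the number of players. Table~\ref{tab:results} lists the results.
\begin{itemize}
\item We determine the optimal expected ratio up to an additive $O(1/\min\{n,R\})$, for all $n$ and $R$. When $R\ge n$, it is $(\ln n-\ln\ln n+O(1))/n$. The upper bound hides valuable teams of a random size. The matching policy uses a truncated Chinese restaurant process. Its analysis also relates the optimal welfare of any monotone game to the Hart--Mas-Colell potential (Section~\ref{sec:general}).
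\item When $n$ grows as a fixed power of $R$ with exponent above one, we find the leading constant. It is an integer, and it jumps at the exponents $2,\frac32,\frac43,\dots$. In particular, $3/R$ can be improved to $(4-o(1))/R$ whenever $n=o(R^2)$, and cannot be improved at all once $n\ge3\lceil R^2/4\rceil$ (Section~\ref{sec:large}).
\item The upper bounds hold for every online assignment algorithm. The policies, in contrast, only look at one coalition at a time. They can be implemented for either type of player considered by \citet{zhang2025}, greedy or pessimistic, using redistribution (Section~\ref{sec:model}).
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:general} and~\ref{sec:large} each prove an upper bound and then give a policy that approaches it. Section~\ref{sec:future} lists what remains open.

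\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccl}
\toprule
Range & Deterministic UB & Randomized optimum & \\
\midrule
$3\le n\le R$ & $\frac3n$ & $\frac{\ln n-\ln\ln n+O(1)}{n}$ & Cor.~\ref{cor:main}\\
$n\ge\max\{3,R\}$ & $\frac3R$ & $\frac1R\left(\frac{\ln n-\ln\ln n}{1+\ln(n/R)}+O(1)\right)$ & Cor.~\ref{cor:main}\\
$R^{\frac{k-1}{k-2}}\le n=o\big(R^{\frac{k-2}{k-3}}\big)$ (*) & $\frac3R$ & $\frac{k-o(1)}{R}$ & Cor.~\ref{cor:stairs}\\
$n\ge3\lceil R^2/4\rceil$, $R\ge6$ & $\frac3R$ & $\frac3R$ & Cor.~\ref{cor:stairs}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios of non-anticipative policies. The deterministic upper bounds (UB) are due to \citet{zhang2025}. In row (*), $k\ge4$ is a fixed integer and $R\to\infty$. The last two rows refine the second.}\label{tab:results}
\end{table}

\section{Related Work}\label{sec:related}
\subsection{Online Cooperative Games and Coalition Formation}
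The closest work is \citet{zhang2025}, whose model we use. Two of our ingredients start from their ideas. Their upper bounds use a group whose value appears only when its last member arrives, and their non-irrevocable policy attracts a newcomer with value created by earlier members. We hide many groups at random, and we use such offers to implement random partitions.

\citet{ge2024} and \citet{aziz2025} study incentives for sequentially arriving players who all enter one coalition. Welfare maximization by online assignment has been studied for hedonic games \citep{flammini2021,bullinger2023,bullinger2025}. There, welfare is built from pairwise utilities. In our games, pairs may reveal nothing about the value of a larger group.

\subsection{Offline Welfare Maximization}
\citet{sandholm1999} show that, for nonnegative values, the best structure with at most two coalitions is within a factor $n$ of optimal. For auctions of $n$ items with monotone valuations, the best approximation factor with polynomially many value queries is $\Theta(n/\log n)$. The impossibility is due to \citet{blumrosen2005}, and \citet{qiu2024} give a matching mechanism based on random partitions. Handling large bundles through the grand bundle, and small ones separately, is standard in that literature \citep{dobzinski2010}, and we do the same.

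Our ratio for $R\ge n$ has the corresponding order, but the constraint is different. Those algorithms compare many candidate allocations after all items are known. An online policy commits to a single partition, and on our hard instances it places most players before it learns anything.

\subsection{Random Partitions and the Potential}
Stick-breaking, size-biased sampling and the Chinese restaurant process are classical; see \citet{pitman2006}. The potential of a game was introduced by \citet{hart1989}. \citet{casajus2014} showed that it equals the expected welfare of the Chinese restaurant partition; see also \citet{casajus2024}. We compare this expected welfare with that of the best coalition structure.

\section{Model}\label{sec:model}
A nonempty set of players $N\subseteq\{a_1,\dots,a_n\}$ arrives in an order $\pi$. The game is a function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. We scale values so that $\mathsf{min}=1$ and $\mathsf{max}=R$.

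\begin{assumption}\label{asm:bounded}
For all nonempty $S\subseteq T\subseteq N$, we have $1\le v(S)\le v(T)\le R$. The designer knows $n$ and $R$, but not $N$, $v$ or $\pi$.
\end{assumption}

A coalition structure $C$ is a partition of $N$. Its welfare is $\SW(C)=\sum_{S\in C}v(S)$, and $\OPT(v)=\max_C\SW(C)$. Each newcomer either joins an existing coalition or founds a new one, and she never moves again. The first member of a coalition is its \emph{founder}.

\subsection{Policies and Players}
\begin{definition}[Distribution policy]
A distribution policy $\varphi$ assigns to each coalition $S$, listed in order of arrival, real shares $\varphi_i(S)$ with $\sum_{i\in S}\varphi_i(S)=v(S)$. It is \emph{non-anticipative} if these shares depend on $v$ only through its values on subsets of $S$.
\end{definition}

A \emph{greedy} newcomer $i$ maximizes $\varphi_i(S\cup\{i\})$ over the existing coalitions $S$ and $S=\emptyset$. In the \emph{pessimistic} variant, the policy splits each share into a guaranteed part, which never decreases, and a part held in a bank, which may be redistributed. The newcomer then maximizes her guaranteed part. This split must also be non-anticipative. Ties are broken by a predetermined rule that uses no information about the future. Our bounds hold for either type of player and every such rule.

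A policy is \emph{irrevocable} if shares never decrease. It is \emph{individually rational} if each player $i$ holds at least $v(\{i\})$ at all times.

\subsection{Randomization and Competitive Ratio}
\begin{definition}[Expected competitive ratio]
A \emph{randomized policy} is a probability distribution over non-anticipative policies. One of them is drawn and announced before the first arrival. The competitive ratio is
\[
\alpha=\inf_{N,v,\pi}\frac{\E[\SW(C_{\mathrm g})]}{\OPT(v)},
\]
where $C_{\mathrm g}$ is the structure the players form, and $(N,v,\pi)$ is fixed before the draw. We write $\alpha^*(n,R)$ for the supremum of $\alpha$ over randomized policies.
\end{definition}

As in \citet{zhang2025}, larger ratios are better, so impossibility results are upper bounds. We prove them for a more powerful designer. A \emph{planner} is a possibly randomized online algorithm that sees the current structure and the values of all sets of players who have arrived, including the newcomer. It places the newcomer wherever it wishes. Every randomized policy, together with the players' responses, is a planner.

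For comparison, here is a short version of the deterministic barrier of \citet[Theorem~8]{zhang2025}. Run a deterministic planner on the game in which every nonempty coalition is worth $1$. Suppose it opens a second coalition at a time $t<n$. Then let player $t+1$ be the last, and give value $R$ to the grand coalition alone. The ratio is at most $3/R$. Otherwise, the planner has at most two coalitions after $n$ arrivals, and the ratio is at most $2/n$.

Their bound of $3/R$ for irrevocable policies and for individually rational policies (Theorems~2 and~7 there) uses one fixed three-player game. It therefore also holds for distributions over such policies. To beat $3/R$, a policy has to give up both properties.

\subsection{Summary of Our Results}
Let $W$ be the Lambert function, defined by $W(z)e^{W(z)}=z$ for $z>0$. Throughout the paper,
\begin{equation}\label{eq:params}
\rho=\min\{n,R\},\qquad \lambda=\frac\rho n,\qquad \ell=1+\ln\frac1\lambda,\qquad w=W(\rho\ell).
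\end{equation}
Theorems~\ref{thm:ub} and~\ref{thm:lb} show that
\[
\frac{w}{\rho\ell}\;\le\;\alpha^*(n,R)\;\le\;\frac{w}{\rho\ell}+\frac{20}{\rho},
\]
where the upper bound assumes $n\ge220$. The two sides agree asymptotically when $n\to\infty$ and $R\ge n^{1-o(1)}$. Theorems~\ref{thm:ubk} and~\ref{thm:lbk} give the staircase for smaller $R$.

We describe our policies by the choices they induce. A \emph{priority rule} with threshold $\theta$ assigns a number $r(S,i)\in\{0,1,2\}$ to each nonempty ordered coalition $S$ and newcomer $i$. It may depend on $v$ only through subsets of $S\cup\{i\}$, and it may take the value $2$ only if $v(\{i\})<\theta\le v(S\cup\{i\})$. Players \emph{follow} the rule if each newcomer joins a coalition of highest priority whenever some priority is positive, and founds a coalition otherwise.

\begin{lemma}\label{lem:impl}
For every priority rule and every $\eta>0$, there is a non-anticipative policy, with all shares at least $-\eta$, under which greedy players follow the rule. If ties are broken in favor of joining, one can take $\eta=0$. There is also a non-anticipative policy with nonnegative shares under which pessimistic players follow the rule.
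\end{lemma}
\begin{proof}
Consider greedy players first. When $i$ joins $S\neq\emptyset$, give her $0$, $v(\{i\})+\eta$ or $\theta+\eta$, according to whether $r(S,i)$ is $0$, $1$ or $2$. Give the rest of $v(S\cup\{i\})$ to the founder, and give the other members $0$. By monotonicity and the condition on priority $2$, the founder's share is at least $-\eta$. Founding a coalition pays $v(\{i\})\ge1$. The newcomer therefore ranks her options as priority $2$, priority $1$, founding, priority $0$. For $\eta=0$, the only new tie is between priority $1$ and founding.

For pessimistic players, guarantee $1/(4n)$ to a founder and $r(S,i)/(2n)$ to a player $i$ who joins $S$. These amounts never change, and they induce the same strict ranking. Within a coalition they add up to at most $1$. The remaining value is thus nonnegative, and we hold it in the bank for the founder.
\end{proof}

For greedy players, either the small $\eta$ or favorable tie-breaking is needed. If all shares are nonnegative and ties favor founding, two players worth $1$ together never unite, and the bound $3/R$ applies again.

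\section{Randomized Policies for Arbitrary Populations}\label{sec:general}
\subsection{Upper Bounds}
Our hard games contain many disjoint valuable teams. None of them is visible until all the players, except the last member of each team, have been placed.

\begin{definition}[Hidden-team game]
Let $k\ge3$, $m\ge1$ and $t$ be integers with $(k-1)m\le t\le n-m$. Players $a_1,\dots,a_{t+m}$ arrive in this order. Choose disjoint sets $D_1,\dots,D_m\subseteq\{a_1,\dots,a_t\}$ of size $k-1$ uniformly at random. The $j$-th \emph{team} is $D_j\cup\{a_{t+j}\}$. A nonempty coalition is worth $R$ if it contains a team, and $1$ otherwise.
\end{definition}

These games satisfy Assumption~\ref{asm:bounded} and attain both of its bounds. Given a planner, let $\mathcal B_t$ be the random structure it forms on $a_1,\dots,a_t$ when every nonempty coalition is worth $1$. The next lemma is an averaging argument in the manner of \citet{yao1977}.

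\begin{lemma}\label{lem:hidden}
Let $k,m,t$ be as above. Put $P(1)=0$ and $P(s)=\min\{1,m(s/t)^{k-1}\}$ for $s\ge2$. A planner with competitive ratio $\alpha$ satisfies
\[
\alpha Rm\;\le\;m+\E\sum_{B\in\mathcal B_t}\bigl(1+(R-1)P(|B|)\bigr).
\]
\end{lemma}
\begin{proof}
Every realization of the game has $\OPT\ge Rm$, so the planner's expected welfare is at least $\alpha Rm$. No team is contained in the first $t$ players. Hence the structure at time $t$ is $\mathcal B_t$, and it is independent of $D_1,\dots,D_m$.

At most $m$ coalitions are founded after time $t$, and each is worth $1$. Every other final coalition consists of a block $B\in\mathcal B_t$ and some of the last $m$ players. It is worth $1$ unless $B$ contains some $D_j$. This is impossible if $|B|=1$. If $|B|=s\ge2$, its probability is at most $m\binom{s}{k-1}/\binom{t}{k-1}\le m(s/t)^{k-1}$.
\end{proof}

A planner who knows $k$ can form blocks that are just large enough to contain some $D_j$. To prevent this, we choose $k$ at random so that the required block size is roughly uniform between $0$ and $\rho$. Then no block size yields much more than $R/\rho$ per member.

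\begin{theorem}\label{thm:ub}
For $n\ge220$ and $R\ge1$, the competitive ratio of every planner is at most $\frac{w}{\rho\ell}+\frac{20}\rho$.
\end{theorem}
\begin{proof}
Put $A=W(n)$ and $\Lambda=A/\ell$. Then $n=Ae^A$, and $A\ge4$ because $4e^4<220$. Draw $x$ uniformly from $(0,\lambda)$ and let $y=\ln(1/x)$. The density of $y$ is $e^{-y}/\lambda$ on $(\ell-1,\infty)$, so $\E y=\ell$ and $\E y^2=\ell^2+1\le2\ell^2$. Use the hidden-team game with
\[
k=\lceil A/y\rceil+3\ge4,\qquad m=\lfloor n/k\rfloor,\qquad t=n-m.
\]
Let $P_y$ be the function $P$ for these parameters, let $\bar P(s)=\E_yP_y(s)$, and let $\bar m=\E_y m$.

Distinct blocks of $\mathcal B_t$ lie in distinct blocks of $\mathcal B_n$, and $P_y$ is nondecreasing. So Lemma~\ref{lem:hidden} remains true with $\mathcal B_n$ in place of $\mathcal B_t$. The resulting inequality is trivial when $m=0$. Since $\mathcal B_n$ does not depend on $y$, averaging gives
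\begin{equation}\label{eq:avg}
\alpha R\bar m\le\bar m+\E\sum_{B\in\mathcal B_n}\bigl(1+R\,\bar P(|B|)\bigr).
\end{equation}

\noindent\textbf{Step 1: the chance that a block is useful.} Fix $2\le s\le n$ and put $u=\ln(n/s)\ge0$. Since $t\ge n(k-1)/k$ and $(k/(k-1))^{k-1}\le e$,
\begin{equation}\label{eq:py}
P_y(s)\le e\,m\,(s/n)^{k-1}.
\end{equation}
We have $m\le ny/A=ye^A$ and $k-1\ge A/y+2$. Thus, for $0<y\le u$,
\[
P_y(s)\le e\,y\,e^{-2u}e^{-A(u-y)/y}\le e\,u\,e^{-2u}e^{-A(u-y)/u}.
\]
On this range, bound the density of $y$ by $1/\lambda$. For $y>u$, use $P_y(s)\le1$. This gives
\begin{equation}\label{eq:pbar}
\bar P(s)\le\frac1\lambda\left(\frac{e\,u^2e^{-2u}}{A}+e^{-u}\right)\le\frac s\rho\left(1+\frac{3}{2A}\right),
\end{equation}
because $e^{-u}/\lambda=s/\rho$ and $e\,u^2e^{-u}\le4/e<3/2$.

\medskip
\noindent\textbf{Step 2: the value of a block.} We claim that, for $1\le s\le n$,
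\begin{equation}\label{eq:block}
1+R\,\bar P(s)\le\frac{Rs}{\rho}\left(1+\frac5{2A}\right).
\end{equation}
Recall that $R\ge\rho$. There are three cases.
\begin{itemize}
\item If $s=1$, then $\bar P(s)=0$ and the claim is immediate.
\item If $2\le s\le\sqrt{n/2}$, then \eqref{eq:py} and $k\ge4$ give $\bar P(s)\le e(n/4)(s/n)^3\le s^3/n^2\le s/(2\rho)$. Also $1\le Rs/(2\rho)$.
\item If $s>\sqrt{n/2}$, then $s\ge A$, since $n=Ae^A\ge2A^2$. Hence $1\le Rs/(\rho A)$, and the claim follows from \eqref{eq:pbar}.
\end{itemize}

\noindent\textbf{Step 3: the number of teams.} We have $1/k\ge y/(A+4y)$. By the Cauchy--Schwarz inequality,
\[
\E\frac{y}{A+4y}\ge\frac{(\E y)^2}{\E[y(A+4y)]}\ge\frac{\ell^2}{A\ell+8\ell^2}=\frac1{\Lambda+8}.
\]
As $\Lambda\le A$ and $A\ge4$, we also have $(\Lambda+8)(\Lambda+9)\le A(A+35)\le Ae^A=n$. Therefore
\[
\bar m\ge\frac n{\Lambda+8}-1\ge\frac n{\Lambda+9}.
\]

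\noindent\textbf{Step 4: the ratio.} The block sizes in \eqref{eq:avg} add up to $n$. By \eqref{eq:block} and Step~3,
\[
\alpha\le\frac1R+\frac{\Lambda+9}{\rho}\left(1+\frac5{2A}\right)\le\frac1\rho\left(1+\Lambda+9+\frac52+\frac{45}8\right)\le\frac{\Lambda+19}\rho.
\]
Finally, $\rho\le\rho\ell=n\lambda(1+\ln(1/\lambda))\le n$, so $w\le A$. Subtracting $w+\ln w=\ln(\rho\ell)$ from $A+\ln A=\ln n$ yields
\begin{equation}\label{eq:Aw}
0\le A-w\le\ln\frac{n}{\rho\ell}\le\ell-1.
\end{equation}
Hence $\Lambda\le w/\ell+1$, which completes the proof.
\end{proof}

\subsection{Random Colors}
To match this bound, a policy must be prepared for every team size. It should therefore create, in expectation, equally many coalitions at each scale of size up to $\rho$. Stick-breaking does this when $\rho=n$. For smaller $\rho$, we break the long pieces again.

\begin{lemma}\label{lem:sticks}
For each $\lambda\in(0,1]$, there is a random countable family of disjoint subintervals of $[0,1]$ whose lengths $p_j$ sum to $1$ almost surely and satisfy
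\[
\E\sum_jg(p_j)=\frac1\lambda\int_0^\lambda\frac{g(p)}p\,dp
\]
for every measurable $g\ge0$.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Break $[0,1]$ into consecutive pieces of lengths $b_j=U_1\cdots U_{j-1}(1-U_j)$. For each integer $d\ge1$,
\[
\E\sum_jb_j^d=\sum_{j\ge1}(d+1)^{-j}=\frac1d.
\]
The case $d=1$ shows that the lengths sum to $1$ almost surely. The left side is also the $(d-1)$-th moment of the length of the piece containing an independent uniform point. Moments determine a distribution on $[0,1]$, so this length is uniform on $(0,1)$.

Now repeatedly break every piece longer than $\lambda$, using an independent rescaled copy of this procedure, and keep all pieces of length at most $\lambda$. Follow an independent uniform point. Given that its current piece has length $a>\lambda$, its next piece has length uniform on $(0,a)$. This length is at most $\lambda$ with probability $\lambda/a\ge\lambda$, and in that event it is uniform on $(0,\lambda)$.

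Thus the point almost surely ends in a kept piece, whose length is uniform on $(0,\lambda)$. Equivalently, $\sum_jp_j=1$ almost surely and $\E\sum_jp_jh(p_j)=\frac1\lambda\int_0^\lambda h(p)\,dp$ for all measurable $h\ge0$. Take $h(p)=g(p)/p$.
\end{proof}

Draw these intervals, and give each potential player an independent uniform point of $[0,1]$. Her \emph{color} is the interval containing her point. For $\lambda=1$, the color classes are distributed as the tables of the Chinese restaurant process \citep{pitman2006}. In that process, the $t$-th player joins a coalition $S$ with probability $|S|/t$ and founds a coalition with probability $1/t$.

\subsection{The Truncated Restaurant Policy}
\begin{definition}[Truncated restaurant policy]
With the parameters in \eqref{eq:params}, draw one of the following priority rules and implement it by Lemma~\ref{lem:impl}.
\begin{itemize}
\item \emph{Grand coalition}, with probability $\frac1{1+w}$: all priorities are $1$.
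\item \emph{Colors}, with probability $\frac w{1+w}\cdot\frac1\ell$: the priority $r(S,i)$ is $1$ if $i$ has the color of the founder of $S$, and $0$ otherwise.
\item \emph{Singletons}, with probability $\frac w{1+w}\cdot\frac{\ell-1}\ell$: all priorities are $0$.
\end{itemize}
\end{definition}

Under the second rule, the final coalitions are exactly the nonempty color classes. Under each rule, the structure formed depends on neither $v$ nor $\pi$.

\begin{theorem}\label{thm:lb}
For all $n\ge1$ and $R\ge1$, the truncated restaurant policy has competitive ratio at least $\frac w{\rho\ell}$.
\end{theorem}
\begin{proof}
Fix a game and an optimal structure $C^*$. For $\tau\in[0,R)$, let $\mathcal T_\tau=\{T\in C^*:v(T)>\tau\}$. Let $m_\tau$ be the number of these coalitions and $s_\tau\le|N|$ their total size. Then $\OPT(v)=\int_0^Rm_\tau\,d\tau$. We bound the welfare of each rule by a similar integral.

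By monotonicity, the grand coalition yields at least $\int_0^R\mathbf 1[m_\tau\ge1]\,d\tau$. Singletons yield at least $|N|\ge\int_0^R(s_\tau/R)\,d\tau$. Colors yield at least $\int_0^RZ_\tau\,d\tau$, where $Z_\tau$ counts the color classes that contain a coalition of $\mathcal T_\tau$.

Fix $\tau$ with $m=m_\tau\ge1$, and write $s=s_\tau$ and $\kappa=s/m$. Condition on the intervals. The coalitions in $\mathcal T_\tau$ are disjoint, so the class of an interval of length $p$ contains one of them with probability
\[
1-\prod_{T\in\mathcal T_\tau}\bigl(1-p^{|T|}\bigr)\ge1-\exp\Bigl(-\sum_{T\in\mathcal T_\tau}p^{|T|}\Bigr)\ge1-e^{-mp^\kappa}\ge\frac{mp^\kappa}{1+mp^\kappa}.
\]
The middle inequality uses the convexity of $z\mapsto p^z$. By Lemma~\ref{lem:sticks} and the bound $\lambda\kappa\le\rho/m$,
\begin{equation}\label{eq:colors}
\E Z_\tau\ge\frac{\ln(1+m\lambda^\kappa)}{\lambda\kappa}\ge\frac m\rho\ln(1+m\lambda^\kappa)\ge\frac{m\ln m-s(\ell-1)}\rho.
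\end{equation}
Either $\ell=1$ or $\rho=R$. In both cases, the singletons make up for the negative term:
\[
\frac1\ell\,\E Z_\tau+\frac{\ell-1}\ell\cdot\frac sR\ge\frac{m\ln m}{\rho\ell}.
\]
By the definition of $w$, we have $w/(\rho\ell)=e^{-w}$. The tangent to the convex function $z\ln z$ at $z=e^w$ gives $m\ln m\ge(1+w)m-e^w$. The three rules together therefore contribute at least
\[
\frac{1+e^{-w}\,m\ln m}{1+w}\ge e^{-w}m=\frac w{\rho\ell}\,m_\tau
\]
at level $\tau$. Levels with $m_\tau=0$ contribute a nonnegative amount. Integrating over $\tau$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
For all $n\ge3$ and $R\ge1$, with an absolute implied constant,
\[
\alpha^*(n,R)=\frac1\rho\left(\frac{\ln n-\ln\ln n}{1+\ln(n/\rho)}+O(1)\right).
\]
\end{corollary}
\begin{proof}
For $n\ge220$, Theorems~\ref{thm:ub} and~\ref{thm:lb} and \eqref{eq:Aw} give $\rho\,\alpha^*=W(n)/\ell+O(1)$. Moreover, $W(n)=\ln n-\ln\ln n+O(1)$. For $3\le n<220$, both $\rho\,\alpha^*$ and the fraction in parentheses are bounded.
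\end{proof}

\begin{example}
Let $R\ge n$. The guarantee is then $W(n)/n$. It exceeds the deterministic upper bound $3/n$ for every $n\ge61$, and it is above $11/n$ for $n=10^6$.

In this range, knowing $n$ and $R$ hardly matters. Fix $\delta\in(0,1)$. Use the grand coalition with probability $\delta$ and the Chinese restaurant process otherwise. By \eqref{eq:colors} with $\lambda=1$, the ratio is at least
\[
\min_{m\ge1}\left\{\frac\delta m+(1-\delta)\frac{\ln m}n\right\}\ge(1-\delta)\frac{\ln(\delta n)}n,
\]
simultaneously for all $n$.
\end{example}

The case $\lambda=1$ also has a consequence for offline games. For $|N|=n$, the potential of \citet{hart1989} is
\[
\mathsf{Pot}(v)=\sum_{\emptyset\ne S\subseteq N}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,v(S).
\]

\begin{corollary}
Every monotone game on $n$ players with $v(\emptyset)=0$ satisfies
\[
\frac{v(N)+W(n)\,\mathsf{Pot}(v)}{1+W(n)}\ge\frac{W(n)}n\,\OPT(v).
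\]
\end{corollary}
\begin{proof}
For $\lambda=1$, Lemma~\ref{lem:sticks} shows that a nonempty set $S$ is a color class with probability $\int_0^1p^{|S|-1}(1-p)^{n-|S|}\,dp$. This is its coefficient in $\mathsf{Pot}(v)$. So the color classes have expected welfare $\mathsf{Pot}(v)$, which is the identity of \citet{casajus2014}. Now apply the welfare calculation of Theorem~\ref{thm:lb} with $R\ge\max\{n,v(N)\}$. It uses the bound $v(S)\ge1$ only for the singleton rule, which here has probability zero.
\end{proof}

\section{Randomized Policies for Large Populations}\label{sec:large}
Suppose that $n$ grows like $R^\gamma$ for a fixed $\gamma>1$. Corollary~\ref{cor:main} then gives $\alpha^*=O(1/R)$, but does not say whether the constant $3$ can be improved. We now find the constant. Singletons recover at least a fraction $k/R$ of the value of any coalition with $k$ or more members. The issue is thus the smallest team size at which no planner can do better than singletons.

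\begin{theorem}\label{thm:ubk}
Let $k\ge3$ be an integer. If $(k-1)\lfloor n/k\rfloor^{(k-2)/(k-1)}\ge R$, then the competitive ratio of every planner is at most $k/R$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hidden} with $m=\lfloor n/k\rfloor\ge1$ and $t=(k-1)m$. Put $\sigma=(k-1)m^{(k-2)/(k-1)}$, so that $\sigma\ge\max\{2,R\}$. For $s\ge2$, we have $P(s)=\min\{1,(s/\sigma)^{k-1}\}$.

We claim that $P(s)\le(s-1)/(\sigma-1)$ for all integers $s\ge1$. This is clear for $s=1$ and for $s\ge\sigma$. For $2\le s\le\sigma$, it follows from $P(s)\le(s/\sigma)^2$, because $z^2/(z-1)$ is increasing for $z\ge2$.

As $\sigma\ge R$, the claim gives $1+(R-1)P(s)\le s$. Hence $\alpha Rm\le m+t=km$.
\end{proof}

In the truncated restaurant policy, the color rule keeps a team together only if all its members have the same color. Chance is not needed for the last member, since her contribution is visible when she arrives. The next policy uses this observation.

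\begin{definition}[Coloring with a threshold]
For an integer $k\ge3$, let
\[
\theta=\frac Rk,\qquad q=\bigl\lfloor n^{1/(k-2)}\bigr\rfloor,\qquad \varepsilon=\frac{8k^2\,n^{(k-3)/(k-2)}}R,
\]
and suppose that $\varepsilon<1$. With probability $1-\varepsilon$, use the singleton rule. With probability $\varepsilon$, give each potential player an independent uniform color from $\{1,\dots,q\}$ and use the rule
\[
r(S,i)=\begin{cases}
2&\text{if }\max\{v(S),v(\{i\})\}<\theta\le v(S\cup\{i\}),\\
1&\text{otherwise, if $i$ has the color of the founder of $S$,}\\
0&\text{in all other cases.}
\end{cases}
\]
Implement the chosen rule by Lemma~\ref{lem:impl}.
\end{definition}

\begin{theorem}\label{thm:lbk}
If $\varepsilon<1$, coloring with a threshold has competitive ratio at least $(1-\varepsilon)k/R$.
\end{theorem}
\begin{proof}
Since $\varepsilon<1$, we have $R>8k^2$, and so $\theta>k$. Fix a game, an arrival order and an optimal structure $C^*$. Call $T\in C^*$ \emph{critical} if
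\[
\sum_{i\in T}v(\{i\})<\frac kR\,v(T).
\]
The right side is at most $k$, and it is less than $v(T)$. A critical coalition therefore satisfies $2\le|T|\le k-1$, $v(T)>\theta$, and $v(\{i\})<\theta$ for every $i\in T$. Let $T^-$ be $T$ without its last-arriving member, and let $m\le n$ be the number of critical coalitions.

Consider the rule with colors. Call a color \emph{seeded} if, for some critical $T$, all members of $T^-$ have that color. The sets $T^-$ are disjoint and have size at most $k-2$, and $q^{k-2}\le n$. So each color is seeded with probability at least $1-e^{-m/n}\ge m/(2n)$. The number $Y$ of seeded colors thus satisfies
\[
\E Y\ge\frac{qm}{2n}\ge\frac{m}{4\,n^{(k-3)/(k-2)}}.
\]

Let $Z$ be the number of final coalitions worth at least $\theta$. We claim that $Y\le2Z$. A player founds a coalition only if no earlier founder has her color, so each color has at most one coalition. A player who makes no move of priority $2$ ends up in the coalition of her own color. Each move of priority $2$ takes a coalition across the threshold, so there are at most $Z$ such moves.

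For each seeded color, choose a critical $T$ that witnesses it. Different colors have disjoint witnesses, since each $T^-$ is nonempty. There are two cases.
\begin{itemize}
\item Some member of $T$ makes a move of priority $2$. This accounts for at most $Z$ colors.
\item No member of $T$ does. When its last member $i$ arrives, the coalition $S$ of the seeded color contains $T^-$. Then $v(S\cup\{i\})\ge v(T)>\theta>v(\{i\})$. Since $i$ makes no move of priority $2$, we must have $v(S)\ge\theta$. This also accounts for at most $Z$ colors.
\end{itemize}
This proves the claim. The rule with colors therefore has expected welfare at least
\[
\theta\,\E Z\ge\frac{Rm}{8k\,n^{(k-3)/(k-2)}}=\frac{km}\varepsilon.
\]
Adding the singleton rule, the policy's expected welfare is at least
\[
km+(1-\varepsilon)\sum_{i\in N}v(\{i\})\ge\frac kR\sum_{T\text{ critical}}v(T)+(1-\varepsilon)\frac kR\sum_{T\text{ not critical}}v(T)\ge(1-\varepsilon)\frac kR\,\OPT(v).\qedhere
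\]
\end{proof}

\begin{corollary}\label{cor:stairs}
The optimal expected ratio satisfies the following.
\begin{enumerate}
\item Fix an integer $k\ge4$. If $R\to\infty$ and $R^{(k-1)/(k-2)}\le n=o\bigl(R^{(k-2)/(k-3)}\bigr)$, then $\alpha^*(n,R)=(k-o(1))/R$.
\item If $n\ge3\lceil R^2/4\rceil$, then $\alpha^*(n,R)\le3/R$, with equality when $R\ge6$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\varepsilon\to0$, so Theorem~\ref{thm:lbk} gives the lower bound. For the upper bound,
\[
(k-1)\lfloor n/k\rfloor^{(k-2)/(k-1)}\ge(1-o(1))\,\frac{k-1}{k^{(k-2)/(k-1)}}\,R.
\]
The fraction exceeds $1$, because $(k/(k-1))^{k-2}<e<k-1$. So Theorem~\ref{thm:ubk} applies for large $R$.

In the second case $2\lfloor n/3\rfloor^{1/2}\ge R$, so Theorem~\ref{thm:ubk} applies with $k=3$. Equality follows from \citet[Theorem~6]{zhang2025}. That theorem states that, for $R\ge3$, their irrevocable and non-anticipative AMC-$h$ policy with a suitable threshold has ratio at least $\min\{1/2,3/R\}$. All its payments are guaranteed, so it works for both types of player.
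\end{proof}

\begin{example}
Let $R\to\infty$. For populations of size $R^{2.5}$, $R^{1.75}$, $R^{1.4}$ and $R^{1.3}$, the optimal ratios are asymptotic to $3/R$, $4/R$, $5/R$ and $6/R$, respectively. The deterministic optimum is $3/R$ in all four cases.
\end{example}

\section{Conclusions and Future Directions}\label{sec:future}
As $n\to\infty$, randomization improves on the barrier $3/\min\{n,R\}$ by a factor tending to infinity exactly when $R\ge n^{1-o(1)}$. The gain falls in steps as the population grows, and it vanishes at about $3R^2/4$ players. From that point on, for $R\ge6$, the deterministic policy of \citet{zhang2025} is optimal even among randomized planners.

Two quantitative questions remain. We have not determined the $O(1)$ term in Corollary~\ref{cor:main} for $R\ge n$. We also do not know the leading constant inside the transition windows, where $n$ is a small constant times $R^{(k-1)/(k-2)}$; our bounds place it between $k$ and $k+1$. Finally, our hard games use an adversarial arrival order, in which the last members of all teams come at the end. It would be interesting to see how the steps move under a uniformly random order.

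\end{document}
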